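# Minimal Points in Product Spaces and Corson's Property (C)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal point theorem of Göpfert, Tammer and Zălinescu in $X\times Y$ requires the ordering cone, less its vertex, to lie in the interior of a proper convex cone. For closed convex cones in a Banach space $Y$ we determine when this hypothesis is automatic and when it can be omitted. It can be omitted for all such cones if and only if $Y$ has no uncountable summing system. This holds if $Y$ has Corson's property (C) and, under the Proper Forcing Axiom, only then. A parallel result is proved for pointed cones. In weakly compactly generated spaces every closed convex cone admits a Lipschitz strictly increasing scalarization. In some space with property (C), a closed pointed convex cone admits no strictly increasing real function at all.

**Keywords:** *Minimal point theorems, scalarization, Corson's property (C), Markushevich bases*

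**AMS subject classification:** 49 J 40, 90 C 29, 46 B 26, 46 B 40, 03 E 57

Throughout, $(X,d)$ is a complete metric space and $Y\ne\{0\}$ is a real Banach space with dual $Y^*$. By a *cone* $K\subset Y$ we mean a closed convex cone; it is pointed only where this is stated. Put
$$K^+=\{f\in Y^*: f\ge0\text{ on }K\},\qquad K^\#=\{f\in Y^*: f>0\text{ on }K\setminus\{0\}\}.$$
We write $y\le_K y'$ if $y'-y\in K$, and $y<_Ky'$ if $y'-y\in K\setminus(-K)$. In the latter case $f(y)<f(y')$ for some $f\in K^+$. Each $k^0\in K\setminus(-K)$ defines a preorder on $X\times Y$:
$$(x,y)\preceq(x',y')\qquad\text{iff}\qquad y+d(x,x')k^0\le_K y'.$$
A point $\bar a$ of $A\subset X\times Y$ is *minimal* if $a\in A$ and $a\preceq\bar a$ imply $\bar a\preceq a$. For pointed $K$ this means $a=\bar a$. Let $P_Y$ be the projection onto $Y$, and consider the following conditions on $A$ and on a point $(x_0,y_0)\in A$:

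**(H1)** each $\preceq$-decreasing sequence $((x_n,y_n))$ in $A$ with $x_n\to x$ has a lower bound $(x,y)\in A$;

**(L)** $P_Y(A)\cap(y_0-tk^0-K)=\emptyset$ for some $t>0$.

We say that $K$ has the *minimal point property* if, for all $X$, $k^0$, $A$ and $(x_0,y_0)$ satisfying (H1) and (L), there is a minimal point of $A$ below $(x_0,y_0)$.

Göpfert, Tammer and Zălinescu [8: Theorem 1] obtained such a minimal point from (H1) under the hypothesis

**(B)** $K\setminus\{0\}\subset\operatorname{int}B$ for some convex cone $B\ne Y$,

provided that $P_Y(A)$ misses a translate of $-\operatorname{int}B$. (Their $Y$ is locally convex, and their $K$ need not be closed.) That boundedness condition implies (L). The cone $B$ supplies a strictly increasing sublinear functional, on which their proof rests. By separation, (B) is equivalent to $K^\#\neq\emptyset$. It therefore fails already for the positive cone of $\ell_2(\Gamma)$ with $\Gamma$ uncountable. We ask in which spaces (B) is automatic, in which it is superfluous, and whether some scalarization is always available in its place.

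The answers use three notions. First, $Y$ has *property* (C) of Corson [5] if every family of closed convex sets with empty intersection has a countable subfamily with empty intersection. Second, an *M-basis* (Markushevich basis) is a linearly dense family $(e_\gamma)$ with continuous biorthogonal functionals $(e_\gamma^*)$ that separate points. Third, we call $(u_\alpha,g_\alpha)_{\alpha<\omega_1}\subset Y\times Y^*$ a *summing system* if
$$g_\alpha(u_\beta)=1\quad(\alpha\le\beta),\qquad g_\alpha(u_\beta)=0\quad(\alpha>\beta).$$
The system is *basic* if the functionals $g_\alpha-g_{\alpha+1}$ separate the points of the closed span of the $u_\beta$, so that $(u_\beta)$ is an M-basis of that span.

We use the following known facts. Closures in $Y^*$ are always weak* closures.

**(F1)** [16] $Y$ has (C) if and only if each point in the closure of a bounded set $E\subset Y^*$ lies in the closed convex hull of a countable subset of $E$.

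**(F2)** [18, 11] A space with an M-basis has (C) if and only if every continuous linear functional vanishes on all but countably many basis vectors.

**(F3)** [1, 11] A weakly compactly generated space has an M-basis $\Gamma$ such that $\{e\in\Gamma:|f(e)|>\delta\}$ is finite for all $f\in Y^*$ and $\delta>0$. In particular, it has (C).

**Theorem 1.** (i) *Every cone in $Y$ has the minimal point property if and only if $Y$ has no summing system.*

(ii) *Every pointed cone in $Y$ has the minimal point property if and only if $Y$ has no basic summing system.*

The proof applies the classical selection of transfinite basic sequences (cf. [11]) to a weaker norm defined by the order. We need the selection in this form.

**Lemma 2.** *Let $\Phi$ be a pointwise bounded set of linear functionals on a vector space, and put $|w|=\sup_{f\in\Phi}|f(w)|$. Let $S$ be a set of vectors with $|w|>0$ such that every countable subset of $\Phi$ has a common zero in $S$. Then $S$ contains linearly independent vectors $w_\alpha$ $(\alpha<\omega_1)$ for which the projections*
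$$P_\alpha\Big(\sum_\beta a_\beta w_\beta\Big)=\sum_{\beta<\alpha}a_\beta w_\beta$$
*do not increase $|\cdot|$. For any such sequence the coordinate functionals $w^*_\alpha$ are $|\cdot|$-continuous, and $|u|=0$ for each $u$ in the $|\cdot|$-closed span whose coordinates all vanish.*

**Proof.** At step $\alpha$ choose a countable set $\Phi_\alpha\subset\Phi$ that contains all earlier $\Phi_\beta$ and computes $|\cdot|$ on the span of $\{w_\beta:\beta<\alpha\}$. Let $w_\alpha\in S$ be a common zero of $\Phi_\alpha$. Then $\Phi_\alpha$ annihilates $w_\beta$ for all $\beta\ge\alpha$. This gives the inequality for $P_\alpha$, and with it linear independence and continuity of the coordinates.

Extend the $P_\alpha$ $(\alpha\le\omega_1)$ to the Hausdorff completion of the span. The map $\alpha\mapsto P_\alpha u$ is continuous for $u$ in the span, hence for all $u$ by uniform approximation. Moreover, $P_{\alpha+1}u-P_\alpha u=w_\alpha^*(u)w_\alpha$. If all coordinates of $u$ vanish, induction gives $u=P_{\omega_1}u=0$ in the completion. ∎

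**Proof of Theorem 1.** *Step 1: $K$ fails the minimal point property if and only if there is a $<_K$-decreasing sequence $(y_\xi)_{\xi<\omega_1}$.*

Given such a sequence, pass to an uncountable bounded subsequence. Take $X=\{x\}$, $A=\{(x,y_\xi):\xi<\omega_1\}$ and $k^0=y_0-y_1$. Then (H1) holds, and any $f\in K^+$ with $f(k^0)>0$ shows that (L) holds. But $A$ has no minimal point.

Conversely, suppose that (H1) and (L) hold and that no minimal point lies below $(x_0,y_0)$. A decreasing sequence in $A$ starting at $(x_0,y_0)$ satisfies
$$y_n+\sum_{i<n}d(x_i,x_{i+1})\,k^0\le_K y_0.$$
By (L) these sums are less than $t$. Thus $(x_n)$ converges, and the sequence has a lower bound in $A$. Transfinite recursion now gives a strictly $\preceq$-decreasing sequence of length $\omega_1$ in $A$. If $(x,y)\preceq(x',y')$ and $y'\le_Ky$, then $x=x'$ because $k^0\notin-K$, and the two pairs are equivalent. Hence the second components are $<_K$-decreasing.

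*Step 2.* Let $(u_\alpha,g_\alpha)$ be a summing system and let $Z$ be the closed span of the $u_\alpha$. For the cone
$$K=\{y\in Z:g_\alpha(y)\ge0\text{ for all }\alpha\}$$
the sequence $(-u_\alpha)$ is $<_K$-decreasing. If the system is basic, then $K$ is pointed.

*Step 3.* Let $K$ be pointed and let $(y_\xi)_{\xi<\omega_1}$ be bounded and $<_K$-decreasing. We construct a basic summing system. For $f\in K^+$ the numbers $f(y_\xi)$ decrease, so they eventually equal a constant $\ell(f)$. Let $\Phi$ consist of the functionals
$$(y,s)\mapsto f(y)-s\,\ell(f)\qquad(f\in K^+,\ \|f\|\le1)$$
on $Y\times\mathbb R$, and put $S=\{(y_\xi,1):\xi<\omega_1\}$. On $Y=Y\times\{0\}$ the seminorm $|\cdot|$ of Lemma 2 is a norm dominated by $\|\cdot\|$.

Given $\gamma<\omega_1$, choose $f$ as above with $f(y_\gamma)>f(y_{\gamma+1})$. For all $\xi\le\gamma$,
$$f(y_\xi)-\ell(f)\ge f(y_\gamma)-f(y_{\gamma+1})>0.$$
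So $|\cdot|$ is bounded away from zero on the convex hull of each countable subset of $S$, and therefore on $\operatorname{conv}S$. By separation there is a $|\cdot|$-continuous linear functional $h$ with $h\ge1$ on $S$.

Every countable subset of $\Phi$ vanishes at $(y_\xi,1)$ for large $\xi$. Take $(w_\alpha)$ from Lemma 2 and put $c_\alpha=h(w_\alpha)$ and $h_\alpha=h-h\circ P_\alpha$. Note that differences of the $w_\alpha$ lie in $Y$. In each of two cases we define $u_\alpha\in Y$ and $|\cdot|$-continuous functionals $g_\alpha$ on their span, which extend to elements of $Y^*$. Let $u$ be a point of the norm-closed span of the $u_\alpha$ at which all $g_\alpha-g_{\alpha+1}$ vanish; we must show that $u=0$.

Suppose first that $c_\alpha$ takes some value uncountably often. Passing to a subsequence and rescaling $h$, we may assume $c_\alpha=1$ for all $\alpha$. Then $u_\alpha=w_{1+\alpha}-w_0$ and $g_\alpha=h_{1+\alpha}$ form a summing system, and $g_\alpha-g_{\alpha+1}=w_{1+\alpha}^*$. By Lemma 2, $|u-\lambda w_0|=0$ for some $\lambda$. Since $\lambda=h(u)=0$, we get $u=0$.

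Otherwise choose ordinals with $\xi_\alpha<\eta_\alpha<\xi_\beta$ for $\alpha<\beta$ and $c_{\xi_\alpha}\ne c_{\eta_\alpha}$. Put
$$u_\alpha=\frac{w_{\eta_\alpha}-w_{\xi_\alpha}}{c_{\eta_\alpha}-c_{\xi_\alpha}},\qquad g_\alpha=h_{\xi_\alpha}.$$
This is a summing system, and on its span each $w_\xi^*$ is a multiple of some $g_\alpha-g_{\alpha+1}$. Again $u=0$ by Lemma 2. This completes the proof of (ii).

For arbitrary $K$, apply Step 3 in $Y/(K\cap(-K))$, where the image of $K$ is closed and pointed. A summing system of the quotient lifts to $Y$, which proves (i). ∎

**Corollary 3.** *If $Y$ has property* (C), *in particular if $Y$ is reflexive or weakly compactly generated, then every cone in $Y$ has the minimal point property. For pointed cones it suffices that every closed subspace of $Y$ with an M-basis has* (C).

**Proof.** Let $Z$ be the closed span of the vectors of a summing system. The closed convex sets $\{y\in Z:g_\beta(y)=1\text{ for all }\beta\le\alpha\}$ decrease with $\alpha$ and are nonempty. Each $y\in Z$ lies in the closed span of countably many $u_\beta$, so $g_\alpha(y)=0$ for large $\alpha$. The sets therefore have empty intersection, and $Z$ fails (C), as does $Y$. If the system is basic, then $Z$ has an M-basis. Now apply Theorem 1. ∎

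The minimal point theorems in [8, 9] use a scalarization or a restriction on $K$ to obtain minimality in both components; see [12] for later developments. Corollary 3 asks only that $K$ be closed. Step 1 above is the familiar countability argument (cf. Gajek and Zagrodny [7]). The new part of Theorem 1 is that a failure for any cone produces a summing system.

We next prove the converse of Corollary 3 under the Proper Forcing Axiom (PFA). This axiom says that any $\aleph_1$ dense subsets of a proper poset are met by one filter. It is used nowhere else in the paper, and we do not know whether it can be removed.

**Theorem 4.** *Assume* PFA.

(i) *Every cone in $Y$ has the minimal point property if and only if $Y$ has property* (C).

(ii) *Every pointed cone in $Y$ has the minimal point property if and only if every closed subspace of $Y$ with an M-basis has property* (C).

**Proof.** Call $E\subset Y^*$ *$\omega$-closed* if it contains the closure of each of its countable subsets. For any $E$, the union $E^\omega$ of these closures is $\omega$-closed.

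Suppose that $Y$ fails (C). By (F1) and a translation there is a bounded $\omega$-closed set $D$ with $0\in\overline D\setminus D$. The sets $\{g\in D:g(y)=0\}$ $(y\in Y)$ have the finite intersection property: take a cluster point of a sequence in $D$ that tends to zero at the finitely many given points. Extend them to a maximal family $\mathcal F$ of $\omega$-closed subsets of $D$ with the finite intersection property.

Call $E\subset D$ *large* if it meets every member of $\mathcal F$. Large $\omega$-closed sets belong to $\mathcal F$. A decreasing sequence of nonempty $\omega$-closed subsets of $D$ has nonempty intersection, again by taking a cluster point. Hence $\mathcal F$ is closed under countable intersections.

Let $(Z_\gamma)_{\gamma<\omega_1}$ be a decreasing family of closed subspaces of $Y$, and define the seminorm
$$q(g)=\min_{\gamma<\omega_1}\|g|_{Z_\gamma}\|\qquad(g\in Y^*).$$
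Steps 1–4 prove the following assertion:

$(*)$ *If no member of $\mathcal F$ has $q$-diameter zero, then there is a summing system with $u_\alpha\in Z_\alpha$ for all $\alpha$.*

*Step 1: Models.* Closed $q$-balls are $\omega$-closed, since one $\gamma$ serves for countably many functionals. As $\mathcal F$ is closed under countable intersections, there is a rational $\varepsilon>0$ such that no closed $q$-ball of radius $\varepsilon$ meets $D$ in a large set.

Fix a sufficiently large regular cardinal $\theta$. By a *model* we mean a countable elementary submodel $N$ of $H(\theta)$ having $Y,D,\mathcal F$ and $(Z_\gamma)$ as elements. Put
$$\delta(N)=N\cap\omega_1,\qquad T(N)=\bigcap_{F\in\mathcal F\cap N}\overline{F\cap N}.$$
By compactness $T(N)\neq\emptyset$. Each $g\in T(N)$ has these properties:

(a) $g$ vanishes on $Y\cap N$;

(b) if $E\in N$ and $g\in E\subset D$, then $E$ is large;

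(c) if $E\in N$ is large, then $g\in\overline{E\cap N}$.

Indeed, $g$ lies in every $F\in\mathcal F\cap N$. This gives (a) and, by elementarity, (b). For (c), note that $E^\omega\in\mathcal F\cap N$ and $E^\omega\cap N\subset\overline{E\cap N}$.

By (b), $q(g-h)>\varepsilon$ for all $h\in Y^*\cap N$. Suppose that $g_i\in T(N_i)$ for $i\le n$ and $N_i,g_i\in N_{i+1}$ for $i<n$. Then each $g_i$ has $q$-distance at least $\varepsilon$ from the span of its predecessors. Estimating the coefficients from the last to the first, we get
$$\sum_i|a_i|\le C_n\,q\Big(\sum_i a_ig_i\Big),$$
where $C_n$ depends only on $n$, $\varepsilon$ and the bound of $D$. By duality:

(d) for all $\gamma<\omega_1$ and $b\in\mathbb R^n$ there is $y\in Z_\gamma$ with $g_i(y)=b_i$ $(i\le n)$ and $\|y\|\le2C_n\max_i|b_i|$.

*Step 2: The poset.* A *condition* is a finite set of triples $(N_i,g_i,U_i)$, $i\le n$, such that:

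- $N_i$ is a model, $g_i\in T(N_i)$ and $U_i\subset Y$ is open;
- $(N_i,g_i,U_i)\in N_{i+1}$ for $i<n$;
- each $j\le n$ has a *witness* $y_j\in U_j\cap Z_{\delta(N_j)}$ with $g_i(y_j)=1$ for all $i\le j$.

A condition $p'$ *extends* $p$ if for each $(N,g,U)\in p$ there is $(N,g,U')\in p'$ with $U'\subset U$. If a condition $p$ belongs to a model $N$ and $g\in T(N)$, then $p\cup\{(N,g,Y)\}$ is a condition by (d).

*Step 3: Properness.* Let $M$ be a countable elementary submodel of a much larger $H(\lambda)$, containing the data above, the poset and a condition $p$. Put $N=M\cap H(\theta)$ and take $g\in T(N)$. Let $\mathcal O\in M$ be dense and open, and let $r\in\mathcal O$ extend $p\cup\{(N,g,Y)\}$. We must find a member of $\mathcal O\cap M$ compatible with $r$.

Write $r=r_0\cup\{(N_j,g_j,U_j):1\le j\le k\}$, where $r_0=r\cap N$ and $N_1=N$. Fix witnesses $y_1,\dots,y_k$ for the last $k$ triples. Put $n=|r_0|+2k$, and choose $\eta>0$ so that the closed ball of radius $2C_n\eta$ about $y_j$ lies in $U_j$ for each $j$.

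Let $\mathcal S_k\subset D^k$ consist of the sequences of functionals that occur in the last $k$ triples of some member of $\mathcal O$ whose remaining triples form $r_0$. For $i=k,\dots,1$ and $s\in D^{i-1}$ put
$$E_s=\{h\in D:(s,h)\in\mathcal S_i\},\qquad\mathcal S_{i-1}=\{s\in D^{i-1}:E_s\text{ is large}\}.$$
All the $\mathcal S_i$ belong to $N$. If $s=(g_1,\dots,g_{i-1})$, then $E_s\in N_i$. So (b) and downward induction give $(g_1,\dots,g_i)\in\mathcal S_i$ for $i=k,\dots,0$.

Since $g_1(y_j)=1$ for all $j$, property (c) allows us to choose successively $g_1',\dots,g'_k\in N$ with
$$(g_1',\dots,g_i')\in\mathcal S_i,\qquad|g_i'(y_j)-1|<\eta\qquad(i,j\le k).$$
By elementarity some $r'\in\mathcal O\cap M$ realizes $(g'_1,\dots,g'_k)\in\mathcal S_k$. Then $r'\in N$, so $r'\cup r$ satisfies the first two requirements for a condition. The triples of $r'$ keep their witnesses. Each $y_j$ satisfies its required equations exactly, except those for the $g_i'$, where the error is less than $\eta$. By (d) it can be corrected within $U_j\cap Z_{\delta(N_j)}$. Thus $r'\cup r$ is a common extension of $r'$ and $r$, and the poset is proper.

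*Step 4: The system.* For $\gamma<\omega_1$ and $m\ge1$ the following sets are dense:

- the conditions containing a triple with $\delta(N)>\gamma$;
- the conditions that either contain a triple with $\delta(N)=\gamma$ and $\operatorname{diam}U\le1/m$, or have no extension containing a triple with $\delta(N)=\gamma$.

The first is dense by Step 2. For the second, intersect $U_j$ with a ball of small rational radius about a witness. If the triple is not the last one, this witness can be taken in $N_{j+1}$ by elementarity.

Take a filter meeting all these sets. Enumerate the pairs $(N,g)$ occurring in it, by increasing $\delta(N)$, as $(N_\alpha,g_\alpha)_{\alpha<\omega_1}$. The sets $U$ occurring with $N_\beta$ form a Cauchy filter base; let $u_\beta$ be its limit. If $\alpha\le\beta$, each such $U$ contains a point of $Z_{\delta(N_\beta)}\subset Z_\beta$ at which $g_\alpha=1$. If $\alpha>\beta$, each such $U$ contains a point of $N_\alpha$, at which $g_\alpha=0$ by (a). Passing to the limit proves $(*)$.

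*Step 5: Conclusion.* The "if" parts of the theorem are Corollary 3. For (i), let $Y$ fail (C) and take $Z_\gamma=Y$. A member of $\mathcal F$ of diameter zero would be $\{0\}$, whereas $0\notin D$. So $(*)$ and Theorem 1 give a cone without the minimal point property.

For (ii), suppose that a closed subspace with an M-basis fails (C). By (F2) we may assume that its basis is $(e_\xi)_{\xi<\omega_1}$, and we may replace $Y$ by this subspace. Let $Z_\gamma$ be the closed span of $\{e_\xi:\xi\ge\gamma\}$. We claim that there is a summing system with $u_\alpha\in Z_\alpha$. By $(*)$ we need only treat the case where some $F\in\mathcal F$ has $q$-diameter zero. Fix $h\in F$. Every member of $F$ agrees with $h$ on some $Z_\gamma$, and every countable subset of $Y$ is annihilated by a member of $F$.

If $q(h)=0$, we could choose a sequence in $F$ with pairwise disjoint supports on the basis. It would tend to $0$ in the weak* topology, contrary to $0\notin D$. Hence $h(e_\xi)\ne0$ for uncountably many $\xi$. Recursively choose $g_\alpha\in F$ vanishing at all earlier $u_\beta$, and then $\xi\ge\alpha$ with
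$$g_\beta(e_\xi)=h(e_\xi)\ne0\qquad\text{for all }\beta\le\alpha.$$
Setting $u_\alpha=e_\xi/h(e_\xi)$ proves the claim.

Each $u_\alpha$ has countably many nonzero coordinates, so after passing to a subsequence the supports are disjoint. On the span of this subsequence every $e_\xi^*$ is a multiple of some $g_\alpha-g_{\alpha+1}$. The system is therefore basic, and Theorem 1(ii) applies. ∎

The maximal filter and the sets $T(N)$ are adapted from work on the Moore–Mrówka problem (cf. Balogh [3]), and the use of models as side conditions is due to Todorčević [17]. The closest earlier result is that of Martínez-Cervantes and Poveda [14]: under PFA, property (C) is equivalent to countable tightness of the dual ball. Theorem 4 needs in addition the exact equalities $g_\alpha(u_\beta)=1$, which come from the corrections in Step 3.

We return to hypothesis (B). By a theorem of Krein and Rutman [13], it holds for every pointed cone in a separable space. The exact range of that theorem is as follows.

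**Theorem 5.** *Every pointed cone in $Y$ satisfies* (B) *if and only if every closed subspace of $Y$ with an M-basis is separable.*

**Proof.** Let $K$ be pointed with $K^\#=\emptyset$, and put $\Phi=\{f\in K^+:\|f\|\le1\}$. For any sequence $(f_n)$ in $\Phi$, the functional $\sum2^{-n}f_n$ vanishes at some point of $K\setminus\{0\}$, and so do all the $f_n$. Lemma 2 with $S=K\setminus\{0\}$ gives an uncountable family $(w_\alpha)$. It is an M-basis of its norm-closed span, because $|\cdot|$ is a norm dominated by $\|\cdot\|$. This span is not separable.

Conversely, let a closed subspace $Z$ have an M-basis $\{e_0\}\cup\{e_\gamma:\gamma\in\Gamma\}$, where $\Gamma$ is uncountable and $0\notin\Gamma$. The cone
$$K=\{y\in Z:e_0^*(y)\ge0\ \text{ and }\ e_0^*(y)+e_\gamma^*(y)\ge0\text{ for all }\gamma\in\Gamma\}$$
is pointed. It contains each $e_\gamma$, and it contains $e_0-\sum_{\gamma\in J}e_\gamma$ for each finite $J\subset\Gamma$. An $f\in K^\#$ would give uncountably many positive numbers $f(e_\gamma)$ whose finite sums are all at most $f(e_0)$. This is impossible. ∎

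For two large classes of spaces the converse of Corollary 3 needs no additional axiom.

**Corollary 6.** (i) *Suppose that $Y$ has an M-basis for which the countably supported functionals form a norming subspace. Then every pointed cone in $Y$ has the minimal point property if and only if $Y$ has* (C).

(ii) *Let $Y=V^*$ with $V$ a separable Banach space. If $V$ contains no copy of $\ell_1$, then every cone in $Y$ has the minimal point property and every pointed cone satisfies* (B). *Otherwise some pointed cone in $Y$ fails the minimal point property.*

**Proof.** (i) One direction is Corollary 3. If $Y$ fails (C), then by (F2) some $f\in Y^*$ has uncountable support. Apply Lemma 2 with $\Phi$ the countably supported functionals of norm at most $1$ and $S=\{e_\gamma/f(e_\gamma):f(e_\gamma)\ne0\}$. Here $|\cdot|$ is an equivalent norm. So the $w_\alpha$, with extensions of the functionals $f-f\circ P_\alpha$, form a basic summing system.

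(ii) If $V$ contains no copy of $\ell_1$, then closures in the unit ball of $V^{**}$ are sequential closures [15, 4]. Thus $Y$ has (C) by (F1). Countably many functionals separate the points of $Y$, so by (F2) every M-basis of a closed subspace is countable. Apply Corollary 3 and Theorem 5.

If $V$ contains $\ell_1$, then $V^*$ contains $\ell_1(\omega_1)$ by the Pełczyński–Hagler theorem [10]. Its unit vectors and extensions of its tail sum functionals form a basic summing system. ∎

Thus the minimal point theorem fails for some pointed cone in each of $\ell_\infty$, $L_\infty[0,1]$ and $C[0,1]^*$.

By Theorem 5 and (F3), every nonseparable reflexive space has a pointed cone violating (B). Such a cone admits no continuous convex strictly increasing function, since any subgradient would lie in $K^\#$. A Lipschitz scalarization exists nevertheless if convexity is given up.

**Theorem 7.** *Let $Y$ be weakly compactly generated, let $K\subset Y$ be a cone and let $k^0\in K\setminus(-K)$. Then there is a Lipschitz $\le_K$-increasing function $z:Y\to\mathbb R$ such that*
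$$z(y+tk^0)=z(y)+t\quad(y\in Y,\ t\in\mathbb R),\qquad z(y)<z(y')\ \text{ whenever }\ y<_Ky'.$$

**Proof.** Take $\Gamma$ from (F3). Consider the countably many triples $\lambda=(\varepsilon,a,l)$, where $\varepsilon>0$ is rational, $a=(a_1,\dots,a_m)$ is a rational vector and $l\in\mathbb N$. Let $U_\lambda$ be the set of points at distance less than $\varepsilon$ from some $\sum_sa_se_s$ with $(e_1,\dots,e_m)\in\Gamma^m$. Let $\Phi_\lambda$ consist of those $f\in K^+$ with $\|f\|\le1$ for which
$$|f(e)|\sum_s|a_s|>\varepsilon\tag{1}$$
holds for at most $l$ elements $e\in\Gamma$. Put $n=(2lm+2)^{2^m}$. For $u,v\in U_\lambda$ write $u\to v$ if
$$\operatorname{dist}(v-u,K)<\varepsilon/n\qquad\text{and}\qquad f(v-u)>5\varepsilon\ \text{ for some }f\in\Phi_\lambda.$$

We claim that there is no path $v_1\to\dots\to v_n$. Suppose there is one, and attach to each $v_j$ an approximating tuple in $\Gamma^m$. Among any $r^2$ objects there are $r$ equal or $r$ pairwise distinct ones. Applying this $m$ times, select $2lm+2$ indices such that, in each position, the entries of their tuples are either all equal or pairwise distinct.

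Let $i$ be the $(lm+1)$-th selected index, and let $f\in\Phi_\lambda$ witness $v_i\to v_{i+1}$. At most $lm$ selected tuples have an entry satisfying (1) in a nonconstant position. Hence there are selected indices $j\le i<j'$ with no such entry, and for them $f(v_{j'}-v_j)\le4\varepsilon$. On the other hand, each step of the path lowers $f$ by less than $\varepsilon/n$, while the $i$-th step raises it by more than $5\varepsilon$. So $f(v_{j'}-v_j)>4\varepsilon$, a contradiction.

Let $U_{\lambda,s}$ be the set of starting points of paths with $s$ vertices. Thus $U_{\lambda,1}=U_\lambda$ and $U_{\lambda,n}=\emptyset$. Enumerate the nonempty sets $U_{\lambda,s}$ as $V_1,V_2,\dots$, and put
$$\varphi(y)=\sum_{j\ge1}2^{-j}\arctan\operatorname{dist}(y,V_j-K).$$
Each summand is $\le_K$-increasing, and $\varphi$ is $1$-Lipschitz.

Let $y<_Ky'$. Choose $f\in K^+$ with $\|f\|\le1$ and a rational $\varepsilon>0$ such that $f(y'-y)>6\varepsilon$. Then choose $a$ and $l$ so that $y\in U_\lambda$ and $f\in\Phi_\lambda$. Let $s$ be the largest number with $y\in V:=U_{\lambda,s}$. If $\|v-k-y'\|<\varepsilon/n$ for some $v\in V$ and $k\in K$, then $y\to v$, which contradicts the choice of $s$. Therefore
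$$\operatorname{dist}(y',V-K)>0=\operatorname{dist}(y,V-K),$$
and so $\varphi(y)<\varphi(y')$.

Finally, take $f_0\in K^+$ with $f_0(k^0)=1$ and put $\psi=\varphi+f_0$. The function $t\mapsto\psi(y-tk^0)$ is continuous and decreases at rate at least $1$. Its unique zero $z(y)$ has all the required properties. ∎

By contrast, every nonseparable metric space carries a continuous total preorder with no real representation [6]. Our last result shows that Theorem 7 does not extend to all spaces with property (C). Hence Corollary 3 covers cones to which no proof by a strictly increasing scalarization applies. The space is of a type studied in [2], and the argument about the tree goes back to Kurepa.

**Proposition 8.** *There are a Banach space $Y$ with property* (C) *and a pointed cone $K\subset Y$ such that no function $z:Y\to\mathbb R$ is strictly increasing for $<_K$.*

**Proof.** Let $T$ be the tree of all well-ordered subsets of $\mathbb R$, ordered by end-extension. Its chains are countable. There is no strictly increasing map $\varphi:T\to\mathbb R$, since $t_\alpha=\{\varphi(t_\beta):\beta<\alpha\}$ would then define a chain of length $\omega_1$.

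Let $Y$ be the completion of the finitely supported functions on $T$ under the norm
$$\|y\|=\sup\Big\{\sum_{t\in C}|y(t)|:C\subset T\text{ is a chain}\Big\}.$$
The unit vectors $e_t$ form an unconditional basis, hence an M-basis. Finite sums $\sum\pm e_t$ over an antichain have norm $1$. So for $f\in Y^*$ and $\delta>0$ the set $\{t:|f(e_t)|>\delta\}$ contains no infinite antichain. It contains no uncountable chain either, so it is countable by the Dushnik–Miller relation $\omega_1\to(\omega_1,\omega)^2$. By (F2), $Y$ has (C).

The cone
$$K=\Big\{y\in Y:\sum_{s\le t}y(s)\ge0\text{ for all }t\in T\Big\}$$
is pointed, by induction on the height of $t$. For $s<t$ we have $-e_s<_K-e_t$. A strictly increasing $z$ would therefore make $t\mapsto z(-e_t)$ strictly increasing on $T$, which is impossible. ∎
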